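# Lagrangean conditions for a quasimin by direct separation

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification: 90C30*

Craven's Fritz John theorem concerns a quasimin of a Hadamard differentiable vector function, subject to two closed cone constraints in Banach spaces. The ordering cone has an interior, one constraint cone has a dual with a convex weak\* compact base, and the other constraint is locally solvable and satisfies a weak\* closure condition. A short proof is given, in which all three multipliers come from separating the origin from one closed convex set. It uses no theorem of the alternative, Farkas lemma, or measure theory. One constraint cone is not declared closed in the original statement, although the original proof needs this. An example shows that the statement is otherwise false.

## 1. Introduction

The main result of Craven [2, Theorem 1] gives lagrangean necessary conditions for a *quasimin* of $f(x)$, subject to $-g(x)\in S$ and $-h(x)\in T$. It extends the conditions of Craven and Mond [3] for a local minimum. The proof in [2] first transfers the constraint on $g$ to a space of continuous functions. It then applies a Motzkin alternative theorem, which rests on a convex alternative theorem and a generalized Farkas theorem. Finally it recovers the multiplier of $g$ as the barycentre of a Riesz measure. The function space can be avoided by proving that $S$ has an interior (see the Discussion), but the alternative theorems then remain.

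The proof given here (Theorem 1) needs none of these steps. The two topological hypotheses say that one set is compact and that another is closed. They are used together, to make a sum $M$ closed. If $0\in M$, the multipliers exist. If not, a separating functional is a direction along which the quasimin fails.

The case of a real objective, with real constraints $g_i(x)\le 0$ for $i=1,\dots,m$, shows the idea. Here $M$ is the convex hull of the points

$$(f'(a),0),\quad (g_1'(a),g_1(a)),\quad\dots,\quad (g_m'(a),g_m(a)).$$

Since no second coordinate is positive, $0\in M$ expresses both stationarity and complementary slackness. For the same reason, the coefficient of the second coordinate in a separating functional may be increased at will. This freedom is what handles the constraints in the general case.

The ingredients are classical. Separating the origin from a convex hull of gradients goes back to John [6], and separating a weak\* compact convex set from a closed dual cone is familiar from Pshenichnyi [7]. Glover [4] treats dual closure conditions through a generalized Farkas lemma. Bachir and Blot [1] obtain multiplier rules for real objectives from weak\* compact convex hulls of gradients. Ivanov [5] combines normalized pairs of multipliers with Kakutani's fixed point theorem. The extra real coordinate is taken from [2]. The contribution here is the arrangement of these ideas into a direct proof of Craven's theorem.

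## 2. Preliminary results

Throughout, $X,Y,Z,W$ are real Banach spaces, $X_0\subset X$ is open, and $a\in X_0$. Dual spaces, written $X',Y',\dots$, carry their weak\* topologies. The definitions are those of [2].

The *dual cone* of a convex cone $S\subset Y$ is $S^*=\{v\in Y': v(S)\subset\mathbb R_+\}$. It is *representable* if $S^*=\mathbb R_+B$ for some convex weak\* compact set $B$ with $0\notin B$, called a *base*.

A map $g:X_0\to Y$ is *Hadamard differentiable* at $a$ if there is a continuous linear map $g'(a)$ such that

$$g(\zeta(\alpha))=g(a)+\alpha g'(a)\zeta'(0)+o(\alpha)\qquad(\alpha\downarrow0)$$

for every continuous arc $\zeta$ starting at $a$ for which $\zeta'(0)$ exists.

Let $P\subset W$ be a convex cone with interior, and let $a\in Q\subset X_0$. The map $f:X_0\to W$ has a *quasimin* on $Q$ at $a$ if, for some $\theta(x)=o(\|x-a\|)$ on $Q$ with $\theta(a)=0$,

$$f(x)-f(a)-\theta(x)\notin-\operatorname{int}P\qquad\text{for all }x\in Q\text{ near }a. \tag{1}$$

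The constraint $-h(x)\in T$ is *locally solvable* at $a$ if $a$ satisfies it and there is $\delta>0$ with the following property. For each $d$ with $\|d\|<\delta$ and $h(a)+h'(a)d\in-T$, the constraint has solutions $x=a+\alpha d+o(\alpha)$ for all small $\alpha>0$.

Three textbook theorems are used [8, Chapters 2 and 3].

* *Separation.* In a locally convex space, a point outside a closed convex set is separated from it, with a positive gap, by a continuous linear functional. A point outside an open convex set is separated from it by a nonzero one. In particular, if $S$ is a closed convex cone and $vy\ge0$ for all $v\in S^*$, then $y\in S$.
* *Alaoglu's theorem.* A norm bounded, weak\* closed subset of a dual space is weak\* compact.
* *Uniform boundedness.* A weak\* compact subset of the dual of a Banach space is norm bounded.

The next two lemmas are standard, and are proved for completeness. (For the first, compare [2, Lemma 3].)

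**LEMMA 1.** *Let $P\subset W$ be a convex cone, let $e\in\operatorname{int}P$, and let $A=\{u\in P^*:ue=1\}$. Then $A$ is convex and weak\* compact, and for each $y\notin\operatorname{int}P$ there is $u\in A$ with $uy\le0$.*

**Proof.** If $P$ contains the ball of radius $r>0$ about $e$, then $r\|u\|\le ue$ for all $u\in P^*$. So the weak\* closed convex set $A$ is bounded, hence compact. If $y\notin\operatorname{int}P$, separation gives $u\neq0$ with $uy\le up$ for all $p\in\operatorname{int}P$, and so for all $p\in P$. Since $P$ is a cone, $u\in P^*$ and $uy\le0$. Divide $u$ by $ue>0$. ∎

**LEMMA 2.** *If $g$ is Hadamard differentiable at $a$, and $x_n=a+d/n+o(1/n)$, then $n[g(x_n)-g(a)]\to g'(a)d$ in norm.*

**Proof.** Set $\zeta(0)=a$ and $\zeta(1/n)=x_n$ for large $n$, and interpolate linearly. On $[1/(n+1),1/n]$, the error $\zeta(\alpha)-a-\alpha d$ is a convex combination of its two end values, so it is $o(\alpha)$. Thus $\zeta$ is a continuous arc with $\zeta'(0)=d$, and the definition applies. ∎

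## 3. Necessary conditions for a quasimin

**THEOREM 1** (Craven). *Let $P\subset W$, $S\subset Y$, $T\subset Z$ be convex cones, with $\operatorname{int}P\ne\emptyset$, $S$ and $T$ closed, and $S^*$ representable. Let $f:X_0\to W$, $g:X_0\to Y$, $h:X_0\to Z$ be Hadamard differentiable at $a$. Suppose that $-h(x)\in T$ is locally solvable at $a$, and that*

$$N=\{(wh'(a),\,wh(a)):w\in T^*\}$$

*is weak\* closed in $X'\times\mathbb R$. If $f$ has a quasimin at $a$ on*

$$Q=\{x\in X_0:-g(x)\in S,\ -h(x)\in T\},$$

*then there are $u\in P^*$, $v\in S^*$, $w\in T^*$, with $(u,v)\neq(0,0)$, such that*

$$uf'(a)+vg'(a)+wh'(a)=0,\qquad vg(a)=0,\qquad wh(a)=0. \tag{FJ}$$

**Proof.** Take $A$ from Lemma 1. It is nonempty, because (1) at $x=a$ gives $0\notin\operatorname{int}P$. Let $B$ be a base of $S^*$. The set

$$C=\{(tu,(1-t)v):u\in A,\ v\in B,\ 0\le t\le1\}\subset P^*\times S^*$$

is convex and weak\* compact, and does not contain $(0,0)$. Define

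$$M=\{(uf'(a)+vg'(a),\ vg(a)):(u,v)\in C\}+N .$$

As the sum of a compact convex set and a closed convex set, $M$ is convex and weak\* closed. Since $a\in Q$,

$$vg(a)\le0\quad\text{and}\quad wh(a)\le0\qquad(v\in S^*,\ w\in T^*). \tag{2}$$

So (FJ) follows if $0\in M$.

Suppose that $0\notin M$. The weak\* continuous linear functionals on $X'\times\mathbb R$ are given by pairs $(d,\beta)\in X\times\mathbb R$. Separation therefore gives such a pair, and $\varepsilon>0$, with

$$[uf'(a)+vg'(a)+wh'(a)]d+\beta[vg(a)+wh(a)]\le-\varepsilon \tag{3}$$

for all $(u,v)\in C$ and $w\in T^*$. By (2), *inequality (3) remains true when $\beta$ is increased*. Enlarge $\beta$ until $\|d\|<\beta\delta$, and divide $d,\beta,\varepsilon$ by $\beta$. We may thus assume that $\|d\|<\delta$, and that (3) holds for every $\beta\ge1$.

Take $\beta=1$. Since $w$ may be multiplied by any positive number, (3) forces $w[h(a)+h'(a)d]\le0$ for all $w\in T^*$. Hence $h(a)+h'(a)d\in-T$. Local solvability now supplies, for large $n$, points

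$$x_n=a+d/n+o(1/n)\quad\text{with}\quad -h(x_n)\in T.$$

Apply (3) to the pairs $(0,v)$, $v\in B$, with $w=0$ and $\beta=n$. By Lemma 2,

$$n\,vg(x_n)=vg'(a)d+n\,vg(a)+o(1)\le-\varepsilon+o(1),$$

uniformly for $v$ in the norm bounded set $B$. So, for large $n$, $-g(x_n)\in S$, and thus $x_n\in Q$. Since $n\|x_n-a\|$ is bounded, it follows that $n\theta(x_n)\to0$.

Apply (3) to the pairs $(u,0)$, $u\in A$, with $w=0$. In the same way,

$$n\,u[f(x_n)-f(a)-\theta(x_n)]=uf'(a)d+o(1)\le-\varepsilon+o(1),$$

uniformly for $u\in A$. By Lemma 1, $f(x_n)-f(a)-\theta(x_n)\in-\operatorname{int}P$ for large $n$. This contradicts (1). ∎

**DISCUSSION.** The statement in [2] does not say that $T$ is closed, but its proof invokes [2, Lemma 2], which assumes this. The hypothesis cannot be dropped. Let $X=Y=W=\mathbb R$, $Z=\mathbb R^2$, $P=S=\mathbb R_+$, $a=0$, and

$$T=\{(z_1,z_2):z_2>0\}\cup\{(0,0)\},\qquad f(x)=x,\quad g(x)=-1,\quad h(x)=(x,0).$$

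Then $Q=\{0\}$, so $a$ is a minimum. The linearized constraint admits only $d=0$, so $-h(x)\in T$ is locally solvable. Also $T^*=\{0\}\times\mathbb R_+$, so $N=\{(0,0)\}$ is closed. But (FJ) gives first $v=0$ and then $u=0$. Theorem 1 is therefore the theorem of [2], with a necessary tacit hypothesis written out. For an arbitrary convex cone $T$, the proof above applies unchanged if local solvability is required for the directions with $h(a)+h'(a)d\in-\overline T$.

Representability of $S^*$ implies that $S$ has an interior (compare [1, Lemma 1]). Indeed, separating $0$ from $B$ gives $y_0\in Y$ with $vy_0\ge1$ for all $v\in B$. Since $B$ is bounded, $S$ contains a ball about $y_0$. With this fact one can shorten the argument of [2], and this is the shortest other proof that I know. It shows that a linearized system is inconsistent, separates in $W\times Y$ to find $(u,v)$, and then separates again, in the form of the Farkas theorem, to find $w$. The proof above replaces these stages by the one inequality (3), and has no need to show that $S$ has an interior.

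The hypothesis on $N$ served only to make $M$ closed. Without it, the same argument shows that $0$ lies in the weak\* closure of $M$, which is an asymptotic form of (FJ).

Finally, the choice $S=\mathbb R_+$ and $g\equiv-1$ forces $v=0$ in (FJ), and so $u\ne0$. This gives the Kuhn–Tucker form of Theorem 1, from which [2] derives its quasiduality theorem.
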